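# Exponential separations between McCormick relaxations and the auxiliary variable method

Claude

*Autonomous unpublished manuscript*

**Abstract** McCormick relaxations stay in the space of the original variables, but they can be weaker than the auxiliary variable method (AVM). We prove worst-case lower bounds on the cost of closing this gap that hold however the function is rewritten. The examples are quartics $\|A\mathbf z^2-\mathbf b\|^2$ on $[-1,1]^n$, for which $n$ auxiliary variables give the convex envelope. Let $A$ be Gaussian with $3n/4$ rows and let $\mathbf b=A\mathbf 1/4$. With high probability, every McCormick relaxation as tight as AVM then needs $\Omega(n)$ auxiliary variables, intrinsic functions of $\Omega(n)$ arguments, or $2^{\Omega(n)}$ factors. For an explicit sparse family, relaxations of polynomial length and bounded arity need $\Omega(n/\log^7n)$ auxiliary variables to recover even a fixed fraction of the envelope at every point. Finally, we consider branch-and-bound in the original variables with natural interval bounds. For an explicit quartic and each factorization of polynomial length and bounded arity, some subbox requires $2^{n^{1/6-o(1)}}$ nodes, although the AVM bound is exact at the root.

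**Keywords** Convex relaxation · McCormick relaxation · Auxiliary variable method · Branch-and-bound · Lower bounds · Global optimization

## 1 Introduction

Deterministic global optimization obtains its lower bounds from convex relaxations, and for factorable functions two constructions dominate. McCormick's construction [14] propagates convex and concave estimators through the expression. The auxiliary variable method (AVM) [26,27] gives each factor its own variable and relaxes the defining equations separately. The first keeps the dimension small, extends to functions computed by algorithms [15], and converges quadratically under suitable assumptions [5]. The second is at least as tight.

Tsoukalas and Mitsos [28] extended McCormick's composition theorem to multivariate outer functions and showed that it amounts to a decomposition of the AVM problem. The decomposition loses tightness when a factor is used repeatedly, because each use may take a different value between the two estimators. They gave an example in which one auxiliary variable restores the AVM bound, and proposed exploring how far a few such variables can go. Najman et al. [16] later implemented hybrids of this kind. Other remedies are to tighten the range bounds of the factors [17], to add multivariate intrinsic functions with known envelopes, and to rewrite the expression.

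The underlying question is whether these remedies, taken together, can always deliver the tightness of AVM at moderate cost. A weak relaxation of one expression does not settle it, since another expression of the same function may do better. Herein the question is answered in the negative. All our examples have the form
$$f(\mathbf z)=\|A\mathbf z^2-\mathbf b\|_2^2,\qquad \mathbf z^2=(z_1^2,\dots,z_n^2). \tag{1}$$
On boxes centered at the origin, $n$ auxiliary variables give the convex envelope of $f$. We compare this with relaxations that use $k$ auxiliary variables and any expression of $f$ in the variables $\mathbf z$ with $s$ factors. The intrinsic functions are arbitrary continuous functions of at most $m$ arguments.

1. For a Gaussian matrix with $3n/4$ rows and $\mathbf b=A\mathbf 1/4$, matching AVM requires $\max\{k,m,\log s\}=\Omega(n)$ with high probability (Theorem 1). This is needed even to be positive wherever the envelope is positive, and for that task each of the three orders is optimal.
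2. For an explicit sparse family, fixed $m$ and polynomial $s$, recovering a fixed fraction of the envelope at every point requires $k=\Omega(n/\log^7n)$ (Theorem 2).
3. Branching does not remove the gap. Fix a factorization of a certain explicit quartic, with bounded $m$ and $k$, and use natural interval bounds. On some subbox, every tree that branches on $\mathbf z$ and proves a positive bound has $T$ leaves with $sT\ge 2^{n^{1/6-o(1)}}$. The AVM bound on that subbox is positive and exact at the root (Theorem 3).

The first two results allow arbitrary valid range bounds, including exact ones.

The closest earlier result known to us is due to Hertrich and Stargalla [11]. They prove exponential lower bounds for input-convex maxout networks representing the support function of the Birkhoff polytope, which has a small linear description. Their operations are maxima, sums and scalar multiples. Here the operations are arbitrary nondecreasing convex functions, and the main difficulty is to control auxiliary variables. Theorems 2 and 3 use monotone circuits and adapt the lower bound for matching of Cavalar et al. [6]. Monotone circuits have previously been compared with linear programs [18], and used to limit decompositions of constraint propagators [4] and integer branch-and-bound [7]. Theorem 1 has a different, linear-algebraic proof.

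Section 2 defines the relaxations, and Sect. 3 proves the first result. Section 4 collects what we need about monotone circuits, which is applied in Sects. 5 and 6. Section 7 discusses scope and open questions.

## 2 Hybrid relaxations

Logarithms are to base 2, and $\mathbf 1_H$ is the indicator vector of a set $H$.

Let $Z\subset\mathbb R^n$ be a box. A *factorization* of $f$ on $Z$, of *length* $s>n$ and *arity* $m\ge2$, is a sequence of functions $v_1,\dots,v_s$ on $Z$ with $v_j=z_j$ for $j\le n$, with $v_s=f$, and with
$$v_j=F_j\big((v_i)_{i\in P_j}\big),\qquad P_j\subset\{1,\dots,j-1\},\quad |P_j|\le m\qquad(j>n).$$
The intrinsic functions $F_j$ are continuous and otherwise arbitrary. For each $j>n$ choose a compact convex set $\Gamma_j$ containing the points $((v_i(\mathbf z))_{i\in P_j},v_j(\mathbf z))$, $\mathbf z\in Z$. Choose also a set $I\subset\{n+1,\dots,s\}$ of $k$ factors that receive auxiliary variables $w_j$.

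Given $(\mathbf z,\mathbf w)\in\mathbb R^{n+k}$, define intervals $Y_j=\{z_j\}$ for $j\le n$ and
$$Y_j=\{y:\ (\mathbf x,y)\in\Gamma_j\text{ for some }\mathbf x\text{ with }x_i\in Y_i^*\text{ for all }i\in P_j\}\qquad(j>n), \tag{2}$$
where $Y_i^*=\{w_i\}$ for $i\in I$ and $Y_i^*=Y_i$ otherwise. Put $G(\mathbf z,\mathbf w)=\min Y_s$ if all $Y_j$ are nonempty and $w_j\in Y_j$ for all $j\in I$. Otherwise put $G(\mathbf z,\mathbf w)=+\infty$. The *hybrid relaxation* is
$$g(\mathbf z)=\inf_{\mathbf w}G(\mathbf z,\mathbf w),\qquad \mathbf z\in Z.$$
For the true values $\mathbf w(\mathbf z)=(v_j(\mathbf z))_{j\in I}$, induction gives $v_j(\mathbf z)\in Y_j$ for all $j$. Hence
$$G(\mathbf z,\mathbf w(\mathbf z))\le f(\mathbf z)\qquad(\mathbf z\in Z). \tag{3}$$

Suppose $\Gamma_j$ is the region between a convex and a concave relaxation of $F_j$. For $I=\emptyset$, the endpoints of $Y_j$ are then the multivariate McCormick relaxations of [28, Theorem 2]. For $I=\{n+1,\dots,s\}$ we obtain AVM. Range bounds on the factors can be included in the sets $\Gamma_j$.

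The *natural factorization* of (1) forms the squares $z_j^2$, then the entries of $A\mathbf z^2-\mathbf b$ by binary affine operations, and then the sum of their squares. Each operation is relaxed by its envelopes.

**Proposition 1** *Let $\Phi:\mathbb R^n\to\mathbb R$ be convex, $f(\mathbf z)=\Phi(\mathbf z^2)$ and $Z=\prod_j[-\zeta_j,\zeta_j]$ with $\zeta_j\ge0$. The convex envelope of $f$ on $Z$ is*
$$f^{env}(\mathbf z)=\min\{\Phi(\mathbf x):\ \mathbf z^2\le\mathbf x\le\boldsymbol\zeta^2\}. \tag{4}$$
*For the natural factorization of (1), it equals the AVM relaxation, and auxiliary variables for the $n$ squares $z_j^2$ suffice.*

*Proof* The right side of (4) is convex and underestimates $f$. If $\mathbf x$ is feasible, then $\mathbf z$ is a convex combination of the points $(\pm\sqrt{x_1},\dots,\pm\sqrt{x_n})\in Z$, at which $f=\Phi(\mathbf x)$. So no convex underestimator exceeds (4). In the natural factorization, the variables for the squares are constrained as in (4). Once they are fixed, the affine factors are exact, and so are the lower estimates of the remaining factors. □

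The proof of [28, Theorem 2] writes the composition rule as a nondecreasing convex function of convex functions. Our bounds exploit this structure.

A *convex circuit* is a sequence of functions $\mathbb R^{n+k}\to\mathbb R\cup\{+\infty\}$, called nodes. Each node is either affine (a *leaf*) or a *gate* $u=h_u(u_1,\dots,u_q)$, where the $u_i$ are earlier nodes and $h_u$ is closed, proper, convex and nondecreasing. A gate equals $+\infty$ whenever one of its arguments does. The *fan-in* is the largest $q$. The last node is a gate, called the *output*, and every other node is an argument of some gate. All nodes are therefore convex, and finite wherever the output is finite.

**Lemma 1** *$G$ is the output of a convex circuit with at most $7s$ nodes and fan-in at most $2m$.*

*Proof* Let $a_j=\min Y_j$ and $b_j=-\max Y_j$, both $+\infty$ if $Y_j$ is empty. For $j>n$, the node $a_j$ is obtained by applying
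$$h(\mathbf a,\mathbf b)=\min\{y:\ (\mathbf x,y)\in\Gamma_j,\ \mathbf a\le\mathbf x\le-\mathbf b\}$$
to the pairs $(a_i,b_i)$, $i\in P_j$, with $(w_i,-w_i)$ used instead when $i\in I$. This function is proper, convex and nondecreasing, and it is closed because $\Gamma_j$ is compact. The node $b_j$ is analogous. So far there are at most $4s$ nodes.

Starting from $a_s$, append one gate for each of the conditions $a_j+b_j\le0$ for $j\le s$, and $a_j-w_j\le0$, $b_j+w_j\le0$ for $j\in I$. Each such gate has three arguments. It returns the preceding value if its condition holds and $+\infty$ otherwise. The last one is $G$. □

## 3 Closing the gap exactly

**Theorem 1** *Let $n$ be a sufficiently large multiple of 16, let $A$ be a $(3n/4)\times n$ matrix of independent standard normal entries, and let $\mathbf b=A\mathbf 1/4$. With probability at least $1-2e^{-n/24}$, the function (1) has the following property on $Z=[-1,1]^n$. Every hybrid relaxation that is positive wherever $f^{env}$ is positive satisfies*
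$$\max\{k,\ m,\ \log s\}\ \ge\ 10^{-4}n.$$
*In particular, this holds for every hybrid relaxation that is as tight as AVM applied to the natural factorization.*

The zero set of $f^{env}$ has many supporting hyperplanes at one point. We trace each of them back through the circuit to the first node where its derivation involves many coordinates. A single node can serve only an exponentially small fraction of the hyperplanes in this way.

Two lemmas are needed. Part (b) of the first is a bound on inner dimension in the sense of Paturi and Pudlák [19], obtained by a dimension count like Valiant's for rigid matrices [29].

**Lemma 2** *With probability at least $1-2e^{-n/24}$, the row space $L$ of $A$ has the following properties.*

(a) *For at least half of the sets $J\subset\{1,\dots,n\}$ of size $n/4$, there is a nonzero $\mathbf p\in L$ with $\mathbf p\ge\mathbf 0$ that vanishes on $J$.*

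(b) *If $0\le k\le n/8$ and $L'\supset L$ is a subspace with $\dim L'\le\dim L+k$, then the vectors of $L'$ with at most $n/16$ nonzero entries span a space of dimension at most $2k$.*

*Proof* See the Appendix. □

The second lemma plays the role of subgradient propagation. It needs no constraint qualification, which matters because the gradient of (1) vanishes on its zero set.

**Lemma 3** *Let $G$ be the output of a convex circuit, let $X=\{G\le0\}$ and $\xi^0\in X$, and write $\Delta u=u-u(\xi^0)$. Let $\sigma$ be affine, nonnegative on $X$ and zero at $\xi^0$. Then one can assign to each node $u$ a number $\lambda_u\ge0$ and a function $R_u$ on $X$ such that:*

(i) *$R_u=\lambda_u\Delta u+\ell_u$, where $\ell_u$ is affine and $\ell_u(\xi^0)=0$;*

(ii) *$0\le R_u\le C\sigma$ for some constant $C$;*

(iii) *$R_u=0$ for a leaf, and for a gate $R_u$ is a linear combination of $\Delta u$, the $\Delta u_i$ and the $R_{u_i}$;*

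(iv) *$\sigma=\sum_{u:\lambda_u=0}R_u$ on $X$.*

*Proof* Introduce variables $(\mathbf x_u,y_u)$ for each gate $u$. For a leaf $v$, let $y_v$ stand for $v(\xi)$. Let $\Omega$ be the convex set defined by $h_u(\mathbf x_u)\le y_u$, by $y_G\le0$, and by
$$y_{u_i}\le x_{u,i}\qquad\text{for all gates }u\text{ and all }i. \tag{5}$$
By monotonicity its projection onto $\xi$ is $X$. Each $\xi\in X$ has the lift $x_{u,i}=u_i(\xi)$, $y_u=u(\xi)$.

Let $\Omega_u$ be the projection of $\Omega$ onto $(\mathbf x_u,y_u)$, and put $\Pi=\mathbb R^{n+k}\times\prod_u\Omega_u$. Then $\Omega$ is the subset of $\Pi$ defined by the affine inequalities (5). Linear maps preserve relative interiors, so $\Omega$ meets the relative interior of $\Pi$. This suffices for the existence of Lagrange multipliers for affine constraints [24, Theorem 28.2]. The minimum of $\sigma$ on $\Omega$ is zero, so there are $\mu_{u,i}\ge0$ with
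$$\mathcal L:=\sigma(\xi)+\sum_{u,i}\mu_{u,i}(y_{u_i}-x_{u,i})\ge0\quad\text{on }\Pi.$$

Let $\lambda_v$ be the sum of the $\mu_{u,i}$ with $u_i=v$. Then
$$\mathcal L=\Big[\sigma(\xi)+\sum_{\text{leaves }v}\lambda_vv(\xi)\Big]+\sum_{\text{gates }u}\Big[\lambda_uy_u-\sum_i\mu_{u,i}x_{u,i}\Big].$$
The brackets depend on different factors of $\Pi$, and $\mathcal L$ vanishes at the lift of $\xi^0$. Hence each bracket is minimized there. The first is affine on $\mathbb R^{n+k}$, so it is constant. Evaluating at lifts gives, on $X$,
$$\rho_u:=\lambda_u\Delta u-\sum_i\mu_{u,i}\Delta u_i\ge0,\qquad\sum_{\text{gates }u}\rho_u=\sigma.$$

Set $R_v=0$ for leaves, and for gates set
$$R_u=\rho_u+\sum_{i:\,\mu_{u,i}>0}\frac{\mu_{u,i}}{\lambda_{u_i}}R_{u_i}.$$
Properties (i)–(iii) follow by induction. Summing over the gates gives $\sum_uR_u=\sigma+\sum_{v:\lambda_v>0}R_v$, which is (iv). □

*Proof of Theorem 1* Assume the conclusions of Lemma 2, and suppose that $k$, $m$ and $\log s$ are all below $10^{-4}n$. Take the circuit of Lemma 1 and put $X=\{G\le0\}$.

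*Step 1: a subspace that accounts for the auxiliary variables.* Let $\mathbf z^0=\mathbf 1/2$, and obtain $\mathbf z^j$ from it by changing the sign of coordinate $j$. Put $\xi^j=(\mathbf z^j,\mathbf w(\mathbf z^j))$ for $j=0,\dots,n$. For $\mathbf d\in\ker A$ and small $\theta$, put
$$\mathbf z_{\mathbf d}(\theta)=\sqrt{\mathbf 1/4+\theta\mathbf d}=\mathbf z^0+\theta\mathbf d+O(\theta^2),\qquad\xi_{\mathbf d}(\theta)=\big(\mathbf z_{\mathbf d}(\theta),\mathbf w(\mathbf z_{\mathbf d}(\theta))\big).$$
These points all lie over zeros of $f$, so they belong to $X$ by (3).

For a function $\varphi$ on $X$ write $[\varphi]=(\varphi(\xi^1),\dots,\varphi(\xi^n))$. Call $\varphi$ *flat* if $\varphi(\xi_{\mathbf d}(\theta))=O(\theta^2)$ for every $\mathbf d\in\ker A$. Let $\mathcal D$ be the space of flat affine functions on $\mathbb R^{n+k}$ that vanish at $\xi^0$.

If $\ell\in\mathcal D$ does not depend on $\mathbf w$, then $\ell=[\ell]^T(\mathbf z^0-\mathbf z)$, and flatness gives $[\ell]\in(\ker A)^\perp=L$. Such functions have codimension at most $k$ in $\mathcal D$. Hence $L'=L+\{[\ell]:\ell\in\mathcal D\}$ has dimension at most $\dim L+k$. Let $V_0$ be the span of the vectors of $L'$ with at most $n/16$ nonzero entries. By Lemma 2(b), $\dim V_0\le2k$.

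*Step 2: supporting hyperplanes.* For each set $J$ in Lemma 2(a), fix a corresponding vector $\mathbf p$ and put $\sigma^J=\mathbf p^T(\mathbf z^0-\mathbf z)$. We claim that $\sigma^J\ge0$ on $X$.

Let $(\mathbf z,\mathbf w)\in X$ with $\mathbf z\in Z$. Then $g(\mathbf z)\le0$, so $f^{env}(\mathbf z)=0$. By (4) there is $\mathbf x\ge\mathbf z^2$ with $A\mathbf x=A\mathbf 1/4$. Since $z_j\le z_j^2+1/4$ and $\mathbf 0\le\mathbf p\in L$,
$$\mathbf p^T\mathbf z\le\mathbf p^T(\mathbf x+\mathbf 1/4)=\mathbf p^T\mathbf z^0.$$
The inequality extends to all of $X$, because $X$ is convex and $\mathbf z^0$ is interior to $Z$.

Lemma 3 now gives $\lambda_u^J$ and $R_u^J$. The function $\sigma^J$ is flat, and $[\sigma^J]=\mathbf p$. By (ii), each $R_u^J$ is flat and $[R_u^J]$ vanishes on $J$.

*Step 3: the first heavy node.* Call a vector *light* if it has at most $n/32$ nonzero entries, and *heavy* otherwise. If $\lambda_u^J=0$, then $R_u^J$ is the restriction of an element of $\mathcal D$, so $[R_u^J]\in V_0$ whenever it is light. If $\lambda_u^J$ and $\lambda_u^{J'}$ are positive, then by (i)
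$$R_u^J/\lambda_u^J-R_u^{J'}/\lambda_u^{J'}$$
is the restriction of an element of $\mathcal D$. Its vector lies in $V_0$ whenever $[R_u^J]$ and $[R_u^{J'}]$ are both light. Consequently there is a vector $\mathbf c_u$, independent of $J$, such that every light $[R_u^J]$ lies in $V_0+\mathbb R\mathbf c_u$.

For a gate $u$, let $V_u$ be spanned by $V_0$, $[\Delta u]$, the $[\Delta u_i]$ and the $\mathbf c_{u_i}$. This space is independent of $J$, and its dimension is at most $\kappa=2k+4m+1$.

Fix $J$. If some $[R_u^J]$ is heavy, the first such node is a gate, and $[R_u^J]\in V_u$ by (iii). Otherwise (iv) gives $\mathbf p\in V_0\subset V_G$, and $\mathbf p$ is heavy by Lemma 2(b) applied to $L'=L$. In both cases, some $V_u$ contains a heavy vector that vanishes on $J$.

*Step 4: counting.* The zero set of a vector in $V_u$ is determined by a basis of the coordinate functionals on $V_u$ that vanish at it. So the vectors of $V_u$ have at most $\sum_{i\le\kappa}\binom ni$ different supports. A fixed heavy support is avoided by at most a fraction $(3/4)^{n/32}$ of the sets of size $n/4$. Therefore
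$$\frac12\le7s\,\Big(\frac34\Big)^{n/32}\sum_{i\le\kappa}\binom ni.$$
For large $n$ we have $\kappa\le7\cdot10^{-4}n$, and the entropy bound makes the sum at most $2^{0.009n}$. Also $(3/4)^{n/32}\le2^{-0.012n}$ and $s\le2^{0.0001n}$. The right side tends to zero, a contradiction. □

**Proposition 2** *For the functions of Theorem 1, a hybrid relaxation that is positive wherever $f^{env}$ is positive exists with each of the parameter triples*
$$(k,m,s)=(n,\,2,\,O(n^2)),\qquad(0,\,n,\,n+1),\qquad(0,\,2,\,2^{O(n)}).$$

*Proof* The first is Proposition 1. For the second, take $f$ as an intrinsic function and use the convex hull of its graph.

For the third, let $Q$ be the set of $\mathbf y$ such that $\mathbf y\le\mathbf x$ for some $\mathbf x\in[0,1]^n$ with $A\mathbf x=\mathbf b$. It is a projection of a polyhedron with $3n$ inequalities. So it has at most $2^{3n}$ facets $\mathbf p^T\mathbf y\le\gamma$, and all of them have $\mathbf p\ge\mathbf 0$. Let $\psi(\mathbf z)$ be the maximum of $0$ and the numbers $\mathbf p^T\mathbf z^2-\gamma$. By (4), $\psi$ is positive exactly where $f^{env}$ is.

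Hoffman's error bound [12] gives $\eta>0$ with $\eta\psi^2\le f$ on $Z$. Factorize $f$ as $\max\{f,\eta\psi^2\}$ and use envelopes throughout. The second argument is built from the squares $z_j^2$ by convex nondecreasing operations, so its lower estimate is exact. Hence $g\ge\eta\psi^2$. □

## 4 Monotone circuits

A *monotone circuit* on an edge set $E$ is a sequence of functions from the subsets of $E$ to $[-\infty,\infty]$. Each is either a nondecreasing function of the presence of one edge, or a nondecreasing function of at most $q$ earlier ones. Its *size* is the number of functions, its *fan-in* is $q$, and its *output* is the last function. A gate need only be nondecreasing on the argument tuples that occur, since it can be extended to all tuples by taking suprema.

For a set $U$ of vertices of the complete bipartite graph $K_{t,t}$, let $H_U$ be the set of edges that meet $U$. A set is *$p$-random* if it contains each element independently with probability $p$.

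The next lemma adapts the argument of Cavalar et al. [6], which rests on Razborov's approximation method [23]. We need it for small vertex covers, for unions of matchings, and for real gates in the sense of Pudlák [20]. We have not optimized the exponents.

**Lemma 4** *There is a constant $C_0$ with the following property. Let $t,q\ge2$ and $D,N\ge1$ be integers, let $0<p\le1/2$, and suppose*
$$t\ge C_0D(qN)^3p^{-2}\log^2t.$$
*Let $H^+$ be the union of $D$ independent uniform perfect matchings of $K_{t,t}$, and let $U$ be a $p$-random vertex set. Let $u$ be the output of a monotone circuit of fan-in at most $q$ and size at most $2^N$. Then, for every real $\theta$,*
$$\Pr[u(H^+)\ge\theta]\ge1/2\quad\Longrightarrow\quad\Pr[u(H_U)<\theta]\le2^{-N}.$$

*Proof* See the Appendix. □

From now on fix $\varepsilon\in(0,1/2)$ and take $p=\varepsilon/16$. Call $U$ *small* if $|U|\le\varepsilon t/4$. By Markov's inequality, a $p$-random set is small with probability at least $1/2$.

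**Lemma 5** *Let $U$ be small. Let $a_e\ge0$ be weights on the edges of $K_{t,t}$ with $a_e\le\varepsilon/(4t)$ for $e\notin H_U$. Then*
$$\sum_v\Big(1-\sum_{e\ni v}a_e\Big)^2\ge2t(1-\varepsilon).$$

*Proof* Put $d_v=1-\sum_{e\ni v}a_e$. In $\sum_{v\notin U}d_v-\sum_{v\in U}d_v$, only the edges that miss $U$ contribute negatively. This signed sum is therefore at least $2t-2|U|-\varepsilon t/2\ge2t(1-\varepsilon/2)$. Apply the Cauchy–Schwarz inequality. □

## 5 Closing part of the gap

Consider $r$ disjoint copies of $K_{t,t}$, with a variable $z_e\in[-1,1]$ for each of the $n=rt^2$ edges. Define
$$f(\mathbf z)=\sum_{i=1}^r\ \sum_{v\text{ in copy }i}\Big(\delta-\sum_{e\ni v}(1-z_e^2)\Big)^2,\qquad\bar f=2t\delta^2. \tag{6}$$
This is (1) with $A$ the incidence matrix, and its natural factorization has length $O(n)$. At every vertex of the box, each copy contributes $\bar f$.

**Theorem 2** *For every $\varepsilon\in(0,1/2)$ there is $C_\varepsilon$ with the following property. Let $r\ge1$, $t\ge2$ and $0<\delta\le\varepsilon/n^2$. Let $g$ be a hybrid relaxation of (6) on $Z=[-1,1]^n$ with*
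$$k<r\qquad\text{and}\qquad t\ge C_\varepsilon m^6\log^3s\,\log^2t.$$
*Then there is $\mathbf z\in Z$ with*
$$g(\mathbf z)\le\varepsilon\bar f\qquad\text{and}\qquad f^{env}(\mathbf z)\ge(1-\varepsilon)\bar f.$$
*The same holds if the sum over $i$ in (6) is replaced by a maximum.*

Fix $m$ and a polynomial bound on $s$, and take $t=\lceil\log^{7/2}r\rceil$. The condition on $t$ then holds for large $r$. Avoiding the conclusion thus requires $k\ge r=\Omega(n/\log^7n)$, whereas $k=n$ gives the envelope.

For the maximum variant, and for $r=1$, we have $0\le f^{env}\le\bar f$ on $Z$. In these cases the worst error of $g$ is nearly that of the trivial underestimator $0$.

A convex circuit need not be monotone in $\mathbf z$. The next lemma makes it monotone by replacing each node with its gap in Jensen's inequality. Subtracting linear parts to obtain monotonicity is an idea used for maxout networks by Hertrich and Loho [10, Proposition 3.2].

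**Lemma 6** *Let $G$ be the output of a convex circuit with $S$ nodes and fan-in $q\ge1$, and let $G(\xi^i)\le\beta<\infty$ for $i=0,\dots,n$. Fix $y_0>0$. For $\mathbf y\in\mathbb R^n_+$ and $\omega\in\mathbb R^k$ put*
$$\nu(\mathbf y)=\sum_{i=0}^ny_i,\qquad\xi(\mathbf y,\omega)=\frac{\sum_{i=0}^ny_i\xi^i+(\mathbf 0,\omega)}{\nu(\mathbf y)},\qquad\Psi(\mathbf y,\omega)=\nu(\mathbf y)\big(\beta-G(\xi(\mathbf y,\omega))\big).$$
*Then $\Psi$ is concave in $\omega$ and nondecreasing in $\mathbf y$. For each $\omega$ and each $\tau\in(0,1]$, there is a monotone circuit of fan-in at most $q+1$ and size at most $S(2n+2)(3/\tau)^{q+2}$ whose output $\tilde\Psi$ satisfies*
$$\Psi(\mathbf 1_H,\omega)\le\tilde\Psi(H)\le\Psi(\mathbf 1_H+2\tau\mathbf 1,\omega)\qquad\text{for all }H\subset\{1,\dots,n\}.$$

*Proof* Concavity in $\omega$ follows from convexity of $G$. Fix $\omega$. Put $u^i=u(\xi^i)$ for each node $u$ other than the output, and put $G^i=\beta$. Define
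$$\hat u(\mathbf y)=\sum_{i=0}^ny_iu^i-\nu(\mathbf y)\,u(\xi(\mathbf y,\omega))\in[-\infty,\infty).$$
Then $\hat G=\Psi(\cdot,\omega)$, and $\hat u$ is constant for a leaf.

For a gate, $h_u$ is the supremum of its affine minorants $\boldsymbol\alpha^T\mathbf x+\gamma$. These have $\boldsymbol\alpha\ge\mathbf 0$, because $h_u$ is proper and nondecreasing. Substitution gives
$$\hat u(\mathbf y)=\inf_{(\boldsymbol\alpha,\gamma)}\Big\{\sum_j\alpha_j\hat u_j(\mathbf y)+c_0y_0+\mathbf c^T\mathbf y\Big\},\qquad c_i=u^i-\sum_j\alpha_ju_j^i-\gamma\ge0, \tag{7}$$
where $\mathbf c=(c_1,\dots,c_n)$. The value is understood to be $-\infty$ if some $\hat u_j(\mathbf y)$ is. By induction every $\hat u$ is nondecreasing.

For a fixed gate, the vectors $\mathbf c$ lie in a subspace of dimension at most $q+2$. By the usual volume bound, the normalized nonzero vectors $\mathbf c/\|\mathbf c\|_1$ contain a $\tau$-net in the $\ell_1$ norm of size at most $(3/\tau)^{q+2}$. Assign to each minorant a net vector $\hat{\mathbf c}$ with
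$$\big\|\mathbf c-\|\mathbf c\|_1\hat{\mathbf c}\big\|_1\le\tau\|\mathbf c\|_1,$$
using $\hat{\mathbf c}=\mathbf 0$ if the net is empty. Then
$$\mathbf c^T\mathbf 1_H\ \le\ \|\mathbf c\|_1(\hat{\mathbf c}^T\mathbf 1_H+\tau)\ \le\ \mathbf c^T(\mathbf 1_H+2\tau\mathbf 1). \tag{8}$$

Define $\tilde u(H)$ by the recursion (7), with the middle term of (8) in place of $\mathbf c^T\mathbf y$. Induction gives $\hat u(\mathbf 1_H)\le\tilde u(H)\le\hat u(\mathbf 1_H+2\tau\mathbf 1)$, so the error does not grow with the depth.

Each sum $\hat{\mathbf c}^T\mathbf 1_H$ takes at most $2n$ monotone nodes. The infimum over the minorants assigned to $\hat{\mathbf c}$ is one nondecreasing function of this sum and of the $\tilde u_j(H)$. Binary minima combine these infima into $\tilde u$. □

To remove the auxiliary variables we use Lovász's colorful Helly theorem [2]. It concerns $k+1$ nonempty finite families of compact convex sets in $\mathbb R^k$. If every choice of one set from each family has a common point, then all the sets of some one family have a common point.

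*Proof of Theorem 2* Let $\rho\in(0,1/2)$ solve $4\rho(1-\rho)=\delta$, and put $y_0=1/\rho-rt$. Since $\rho\le\delta/2$, we have $y_0\ge1/\delta$. Let $\mathbf z^0=\mathbf 1$, and obtain $\mathbf z^e$ from it by changing the sign of coordinate $e$. By (3), Lemma 6 applies to the points $(\mathbf z^i,\mathbf w(\mathbf z^i))$ with $\beta=r\bar f$. Take $\tau=\varepsilon/(32t)$. The $\mathbf z$-component of $\xi(\mathbf y,\omega)$ is
$$\mathbf z(\mathbf y)=\mathbf 1-2\mathbf y/\nu(\mathbf y)\in Z.$$

Let $M$ be a perfect matching of the whole graph. At $\mathbf z(\mathbf 1_M)$, the quantity $1-z_e^2$ equals $\delta$ on $M$ and $0$ elsewhere, so $f=0$. Choose $\omega(M)$ so that the $\mathbf w$-component of $\xi(\mathbf 1_M,\omega(M))$ is $\mathbf w(\mathbf z(\mathbf 1_M))$. Then (3) gives
$$\Psi(\mathbf 1_M,\omega(M))\ge y_0\beta. \tag{9}$$

For a perfect matching $M_i$ of copy $i\le k+1$, let $Q_i(M_i)=\operatorname{conv}\{\omega(M):M\supset M_i\}$. Any choice of $M_1,\dots,M_{k+1}$ extends to some $M$, so the corresponding sets have a common point. By the colorful Helly theorem, there are a copy $i$ and a point $\omega^*$ that lies in $Q_i(M_i)$ for every $M_i$. Let $E'$ be the set of edges outside this copy. Monotonicity, concavity and (9) give
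$$\Psi(\mathbf 1_{M_i\cup E'},\omega^*)\ge y_0\beta\qquad\text{for every }M_i.$$

Take the monotone circuit of Lemma 6 for $\omega^*$, and fix the edges of $E'$ to be present. It has fan-in at most $2m+1$ and size at most $2^N$, where $2\le N=O_\varepsilon(m\log s)$. For large $C_\varepsilon$, Lemma 4 applies to copy $i$ with $D=1$ and $\theta=y_0\beta$. Since $2^{-N}<1/2$, there is a small set $U$ such that
$$\Psi(\mathbf y,\omega^*)\ge y_0\beta\qquad\text{for }\ \mathbf y=\mathbf 1_{H_U\cup E'}+2\tau\mathbf 1.$$
At $\mathbf z=\mathbf z(\mathbf y)$, using $r\le n/4$, we obtain
$$g(\mathbf z)\le\beta\Big(1-\frac{y_0}{\nu(\mathbf y)}\Big)\le r\bar f\cdot3n\delta\le\varepsilon\bar f.$$

Every edge of copy $i$ outside $H_U$ satisfies $1-z_e^2\le4y_e/\nu(\mathbf y)\le8\tau\delta$. For any $\mathbf x$ feasible in (4), Lemma 5 therefore applies to the weights $a_e=(1-x_e)/\delta$. Copy $i$ alone contributes at least $(1-\varepsilon)\bar f$ to the objective of (4), so $f^{env}(\mathbf z)\ge(1-\varepsilon)\bar f$. Each step holds equally for the maximum variant. □

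## 6 Branch-and-bound in the original space

Let $E$ be the edge set of $K_{t,t}$, so that $n=t^2$, and let
$$f(\mathbf z)=\sum_v\Big(1-\sum_{e\ni v}z_e^2\Big)^2,\qquad Z=[-1,1]^E. \tag{10}$$
For $H\subset E$ let $Z_H=\{\mathbf z\in Z: z_e=0\text{ for }e\notin H\}$.

Fix a set $I$ and a factorization of $f$ whose natural interval extension is defined on $Z$. On a subbox $Z'$ this extension is $X_j=Z'_j$ for $j\le n$ and $X_j=F_j(\prod_{i\in P_j}X_i)$ for $j>n$. Let $\Gamma_j$ be the convex hull of the graph of $F_j$ over $\prod_{i\in P_j}X_i$, and denote the resulting function by $G_{Z'}$. The *bound* of $Z'$ is the infimum of $G_{Z'}$ over $Z'\times\mathbb R^k$. Wider intervals or weaker relaxations of the $F_j$ can only lower it.

By induction, the sets $X_j$, $\Gamma_j$ and $Y_j$ grow with the box (compare [25]). Hence
$$Z''\subset Z'\quad\Longrightarrow\quad G_{Z''}\ge G_{Z'}. \tag{11}$$

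A *positive tree* for a box is obtained by repeatedly splitting boxes into two closed boxes, on any original variable and at any point, until every leaf has a positive bound. Spatial branch-and-bound without range reduction must build such a tree before it can certify any positive lower bound.

**Theorem 3** *For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ with the following property. For every $t\ge4$, every factorization of (10) as above and every $I$, there is $H\subset E$ such that:*

(a) *the minimum of $f$ on $Z_H$ is at least $2t(1-\varepsilon)$, and it equals the AVM bound of the natural factorization on $Z_H$;*

(b) *every positive tree for $Z_H$ has a number $T$ of leaves satisfying*
$$\log(sT)\ge\frac{c_\varepsilon\,t^{1/3}}{(k+1)\,m\,\log^2t}. \tag{12}$$

The factorization must be fixed before the subbox. Otherwise one could write $f$ on $Z_H$ as the maximum of $f$ and its minimum value.

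The proof uses two standard facts. By the centerpoint theorem [13], a finitely supported distribution on $\mathbb R^k$ admits a point such that every closed halfspace containing it has probability at least $1/(k+1)$. By the $\varepsilon$-net theorem [9], $D=O((k+1)^3)$ independent samples meet all these halfspaces with probability at least $1/2$. When they do, the point lies in their convex hull.

*Proof* By Lemma 5 and Proposition 1, every $H_U$ with $U$ small satisfies (a). If one of these boxes has no positive tree, we are done. Otherwise choose the one whose smallest positive tree has the most leaves, and let $T$ be that number. Suppose that (12) fails with a sufficiently small $c_\varepsilon$. In particular $\log T\le t/2$.

*Step 1: a family of monotone circuits.* Let $\pi$ be a matching of at most $\log T$ edges, with a sign on each edge. Let $\mathbf z^\pi$ carry these signs and be zero elsewhere. The edges that share no vertex with $\pi$ form a complete bipartite graph $E_\pi$ with at least $t/2$ vertices on each side. For $H\subset E_\pi$ put $Z(\pi,H)=\mathbf z^\pi+Z_H$.

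For a perfect matching $M$ of $E_\pi$, both points $\mathbf z^\pi\pm\mathbf 1_M$ are zeros of $f$. Let $\bar{\mathbf w}(M)$ be the average of $\mathbf w(\cdot)$ at these two points. By (3) and convexity,
$$G_{Z(\pi,H)}(\mathbf z^\pi,\bar{\mathbf w}(M))\le0\qquad\text{whenever }M\subset H.$$
Let $\mathbf w^\pi$ be a centerpoint of $\bar{\mathbf w}(M)$ for uniform $M$. Define $u_\pi(H)=1$ if $G_{Z(\pi,H)}(\mathbf z^\pi,\mathbf w^\pi)\le0$, and $u_\pi(H)=0$ otherwise. By convexity and the facts above, $\Pr[u_\pi(H^+)=1]\ge1/2$ for a union $H^+$ of $D=O((k+1)^3)$ random perfect matchings of $E_\pi$.

The function $u_\pi$ has a monotone circuit of size at most $5s$ and fan-in at most $4m$. To see this, record for each factor the four numbers
$$-\min X_j,\qquad\max X_j,\qquad-\min Y_j,\qquad\max Y_j,$$
with the last two equal to $-\infty$ when $Y_j$ is empty. For $j\le n$ they depend on at most one edge. For $j>n$ they are nondecreasing functions of the numbers recorded for $P_j$. One further gate per factor accumulates the tests $Y_j\ne\emptyset$, $w_j^\pi\in Y_j$ for $j\in I$, and $\min Y_s\le0$.

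Put $N=\lceil\log(5s)+\log T\cdot\log(2t^2+1)\rceil+2=O(\log(sT)\log t)$. Since (12) fails, Lemma 4 applies on every $E_\pi$. For $p$-random $U$ it gives $\Pr[u_\pi(H_U\cap E_\pi)=0]\le2^{-N}$. There are at most $(2t^2+1)^{\log T}\le2^{N-2}$ choices of $\pi$. Hence some small $U$ satisfies
$$u_\pi(H_U\cap E_\pi)=1\qquad\text{for every }\pi. \tag{13}$$

*Step 2: a leaf whose bound is not positive.* Take a positive tree for $Z_{H_U}$ with at most $T$ leaves. We descend it in the manner of the prover–delayer game [21], starting with $\pi$ empty. The invariant is that the current box contains $Z(\pi,H_U\cap E_\pi)$.

If a child contains this box, move to it. Otherwise the split is on an edge $e\in H_U\cap E_\pi$, at a point of $(-1,1)$. Move to a child with at most half of the remaining leaves. Add $e$ to $\pi$, with sign $-1$ for the lower child and $+1$ for the upper child. This preserves the invariant, and it happens at most $\log T$ times.

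At the leaf $Z'$ that is reached, (11) and (13) give $G_{Z'}(\mathbf z^\pi,\mathbf w^\pi)\le0$ with $\mathbf z^\pi\in Z'$. This contradicts the positivity of its bound. □

## 7 Concluding remarks

We showed that the gap between McCormick relaxations and AVM can be a property of the function, which no short expression with intrinsic functions of few arguments removes. For the random quartics of Theorem 1, closing it with subexponential length and sublinear arity requires a constant fraction of the $n$ auxiliary variables that give the envelope. These results do not conflict with the savings observed in the original space when a problem has few variables and many factors [15].

The proofs of Theorems 1 and 2 use only (3) and the circuit of Lemma 1. They therefore also apply to underestimators built by the composition rule of disciplined convex programming [8] from closed convex functions of few arguments, followed by minimization over $k$ additional variables, provided (3) holds for some choice of $\mathbf w(\mathbf z)$. They do not address arithmetics that propagate nonconvex estimators, such as [31].

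Several questions remain. Theorem 1 uses random matrices, and an explicit version would be of interest. The exponents in Theorems 2 and 3 are unlikely to be optimal. Theorem 3 covers neither range reduction nor branching on auxiliary variables, and it would be useful to know whether either can avoid the exponential growth.

## Appendix

### Proof of Lemma 2

*Proof* By rotation invariance, $L$ has the same distribution as the kernel of a $d\times n$ standard Gaussian matrix $B$, where $d=n/4$.

(a) For a fixed $J$, a suitable $\mathbf p$ exists exactly when the origin lies in the convex hull of the $3n/4$ columns of $B$ outside $J$. By Wendel's theorem [30], this fails with probability
$$\Pr[\operatorname{Bin}(3n/4-1,\,1/2)\le d-1],$$
which is at most $e^{-n/24}$ by Hoeffding's inequality. Apply Markov's inequality to the fraction of sets $J$ that fail.

(b) If the claim fails for some $k$, there is an $n\times(2k+1)$ matrix $W$ of full column rank, with at most $n/16$ nonzero entries per column, such that $\operatorname{rank}BW\le k$. The matrices $W$ with these rank and sparsity properties form a semialgebraic set of dimension at most $(2k+1)n/16$. For each of them, the linear map $B\mapsto BW$ is onto $\mathbb R^{d\times(2k+1)}$. In that space, the matrices of rank at most $k$ have codimension
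$$(d-k)(k+1)\ge(k+1)n/8>(2k+1)n/16.$$
So the pairs $(W,B)$ with $\operatorname{rank}BW\le k$ form a semialgebraic set of dimension less than $dn$. Its projection onto $B$ has measure zero. □

### Proof of Lemma 4

We use the robust sunflower lemma.

**Lemma 7** [1,3,22] *There is a constant $C_1\ge1$ with the following property. Let $0<p,\eta\le1/2$ and $\nu\ge2$. Every family of more than $(C_1p^{-1}\log(\nu/\eta))^\nu$ sets of size $\nu$ has a subfamily of at least two sets, with intersection $W_0$, such that with probability at least $1-\eta$ a $p$-random set contains $W\setminus W_0$ for some member $W$ of the subfamily.*

*Proof of Lemma 4* Put $\ell_0=qN$, $\eta=4^{-N}t^{-4\ell_0}$ and
$$\kappa=2e^3\ell_0\big(C_1p^{-1}\log(2\ell_0/\eta)\big)^2=O(\ell_0^3p^{-2}\log^2t).$$
Choose $C_0$ so that the hypothesis gives $\kappa eD/t\le1/8$.

A given set of $\ell$ edges lies in a uniform perfect matching with probability at most $(e/t)^\ell$. Summing over the assignments of its edges to the $D$ matchings, it lies in $H^+$ with probability at most
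$$(eD/t)^\ell\le(8\kappa)^{-\ell}. \tag{14}$$

*Step 1: sunflowers of edge sets.* Let $1\le\ell\le\ell_0$. We claim that any family of more than $\kappa^\ell$ sets of $\ell$ edges has a nonempty subfamily $\mathcal S$ and a set $K_0$, properly contained in every member of $\mathcal S$, such that
$$\Pr[K_0\subset H_U\text{ and no member of }\mathcal S\text{ is contained in }H_U]\le\eta. \tag{15}$$

Color the vertices at random with $2\ell$ colors. The vertices of a given member receive distinct colors with probability at least $e^{-2\ell}$. Such a member maps to a graph with $\ell$ edges on the colors, and there are at most $(2e\ell)^\ell$ of these graphs. So for some coloring, more than $(\kappa/(2e^3\ell))^\ell$ members have distinctly colored vertices and the same image.

These members have distinct vertex sets of a common size $\nu\le2\ell$, and any two have the same edges between their common vertices. Apply Lemma 7 to the vertex sets. Let $\mathcal S$ be the resulting subfamily and $K_0$ its common set of edges inside $W_0$. Each $K\in\mathcal S$ has a vertex outside $W_0$, so $K_0\ne K$. Every edge of $K\setminus K_0$ has an end outside $W_0$, which gives (15).

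*Step 2: approximating the gates.* A *list* is a family of edge sets $K$ with values $\operatorname{val}(K)\in[-\infty,\infty]$. It represents the function $H\mapsto\max\{\operatorname{val}(K):K\subset H\}$, where the empty maximum is $-\infty$. We approximate each node by a list whose sets have at most $N$ edges, with at most $\kappa^\ell$ sets of each size $\ell$. Nodes that depend on one edge are represented exactly.

Consider a gate, and let $\varphi$ be the result of applying it to the approximations of its arguments. At any $H$, each approximation attains its value on a subset of at most $N$ edges. Hence $\varphi$ is represented by the list of all $K$ with $|K|\le\ell_0$ and $\operatorname{val}(K)=\varphi(K)$.

While some size $\ell$ occurs more than $\kappa^\ell$ times, take $\mathcal S$ and $K_0$ from Step 1. Remove a member of $\mathcal S$ of least value, and insert $K_0$ with that value, keeping the larger value if $K_0$ is already present. The represented function does not decrease. It increases at $H_U$ only in the event (15). The total size of the listed sets falls each time, so there are at most $\ell_0(t^2+1)^{\ell_0}\le t^{4\ell_0}$ such steps.

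Finally, delete all sets with more than $N$ edges, and let $\psi$ be the resulting function. By (15) and (14),
$$\Pr[\psi(H_U)>\varphi(H_U)]\le4^{-N},\qquad\Pr[\psi(H^+)<\varphi(H^+)]\le\sum_{\ell>N}8^{-\ell}=8^{-N}/7.$$

*Step 3: the output.* Let $\psi$ now denote the approximation of the output $u$. Monotonicity and a union bound over the gates give
$$\Pr[\psi(H_U)>u(H_U)]\le2^{-N},\qquad\Pr[\psi(H^+)<u(H^+)]\le1/7.$$
By (14), $H^+$ contains a nonempty set of the output list with probability at most $1/7$. Since $\Pr[u(H^+)\ge\theta]\ge1/2>2/7$, the empty set must be listed with value at least $\theta$. Thus $\psi\ge\theta$ everywhere, and the first inequality proves the lemma. □
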